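# One non-Delaunay edge can make a semi-iterative active set algorithm exponentially slow

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semi-iterative algorithm of Xu and Zeng solves an almost linear complementarity problem with $n$ unknowns in at most $n+1$ iterations, provided that the matrix is an $M$-matrix and the diagonal source term is nondecreasing. We show how little of the sign condition on the matrix can be given up. We take the finite element Laplacian on a shape-regular family of triangulations of a square, each with exactly one non-Delaunay edge. For suitable mesh-dependent, affine, nondecreasing source terms, the algorithm stops only after $2^{cn}$ iterations, where $c>0$ is a constant. For $P$-matrices that need not be symmetric, we determine how many entries of an $M$-matrix must be changed to lose polynomial termination. After one change, $O(n^2)$ iterations always suffice. After two changes, and with one nonlinear source component, a terminating run can have $2^{n-10}$ iterations, which is optimal up to a constant factor. All results concern exact arithmetic.

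**MSC:** 90C33; 65K15; 65N30

**Keywords:** almost linear complementarity problem; active set method; lower bound; $M$-matrix; Delaunay condition

## 1 Introduction

Let $A\in R^{n\times n}$, $\phi\in R^n$ and $F(y)=Ay+\Psi(y)$, where each component $\Psi_i$ is a differentiable nondecreasing function of $y_i$ alone. The almost linear complementarity problem asks for $y\in R^n$ with

$$y\ge\phi,\qquad F(y)\ge0,\qquad (y-\phi)^TF(y)=0. \tag{1.1}$$

Discrete obstacle problems with a reaction term have this form.

Xu and Zeng [1] solve (1.1) by a semi-iterative algorithm. For affine $\Psi$ it is, up to tie-breaking, the primal-dual active set method [2], and its monotone behavior goes back to Chandrasekaran [3] and Tamir [4]. If $A$ is a (nonsingular) $M$-matrix, it stops within $n+1$ iterations for every $\Psi$ and $\phi$ [1, Theorem 3.1]. Here we count the initial iteration, in which no system is solved. The experiments in [1] also include matrices that are not $M$-matrices, and these need at most six iterations for $n\le1600$. One may therefore hope that a few entries of the wrong sign do little harm. The question matters for finite elements, where each non-Delaunay edge produces one pair of positive off-diagonal entries.

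Earlier work leaves this question open. The method converges for sufficiently small perturbations of an $M$-matrix [2], but it can cycle for $P$-matrices [5] and for symmetric positive definite matrices [6]. For obstacle problems, Papadopoulos and Hintermüller [7] explain why the iteration count doubles under each mesh refinement. Exponential lower bounds in $n$ are known for abstract cube orientations [8]. Zhong and Ye [9] recently obtained one for policy iteration with two actions per state, which is a special case of the method with an upper bound of $(2+o(1))2^n/n$ [10]. We know of no earlier superpolynomial lower bound for (1.1) with a bounded number of positive off-diagonal entries.

In this paper we prove three results.

- On shape-regular planar meshes with exactly one non-Delaunay edge, mesh-dependent affine source terms force terminating runs of length $2^{cn}$ (Theorem 3.1).
- If a $P$-matrix differs from an $M$-matrix in one entry, the algorithm stops in $O(n^2)$ iterations (Theorem 4.1).
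- With two changed entries, a nonsymmetric $P$-matrix and one nonlinear component of $\Psi$, it can visit a fixed fraction of all $2^n$ index sets before stopping (Theorem 4.2).

Both lower bounds use a modification of the cycling example of Curtis, Han and Robinson [6] as a clock, which drives a counter until the counter stops it. The idea of making a pivoting algorithm evaluate circuits appears in [11, 12]. Our second construction also uses Murty's triangular matrix [13].

Section 2 recalls the algorithm and introduces the clock. Section 3 treats the finite element problem, Section 4 treats changes of one or two entries, and Section 5 discusses the scope of the results.

## 2 Some preliminaries

A $P$-matrix is a matrix whose principal minors are all positive. For such a matrix $F$ is a continuous uniform $P$-function, so (1.1) and each system (2.1) below have exactly one solution [14, Section 3.5]. In terms of index sets, Algorithm 3.1 of [1] reads as follows.

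**Algorithm 2.1** Set $I_0=\emptyset$. For $k=0,1,\dots$, perform the following iteration.

Step 1: Find $y^k$ with
$$F_i(y^k)=0\quad(i\in I_k),\qquad y^k_i=\phi_i\quad(i\notin I_k). \tag{2.1}$$

Step 2: Put $x^k=y^k-F(y^k)$ and $I_{k+1}=\{i:x^k_i\ge\phi_i\}$.

Step 3: Stop if $x^k_i=\phi_i$ for all $i$ in the symmetric difference of $I_k$ and $I_{k+1}$.

We call $i$ *free* at time $k$ if $i\in I_k$, and *pinned* otherwise. The test in Step 3 holds exactly when $y^k$ solves (1.1). A terminating run cannot repeat an index set, so it has at most $2^n$ iterations. Translating the unknowns, or scaling unknowns and equations by positive numbers, does not change the sets $I_k$.

When $\phi=0$, define the *field*
$$r_i(y)=-\Psi_i(0)-\sum_{j\ne i}a_{ij}y_j .$$
Whether $i$ is free or pinned, $x^k_i$ has the sign of $r_i(y^k)$.

The next lemma is a routine contraction argument. We use it to end our runs.

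**Lemma 2.1** *If $a_{ii}>0$ and $\sum_{j\ne i}|a_{ij}|\le a_{ii}/3$ for all $i$, then Algorithm 2.1 stops from every initial set.*

*Proof* Take $\phi=0$. Let $h_i$ be the inverse of $s\mapsto a_{ii}s+\Psi_i(s)-\Psi_i(0)$, and put $T_i=h_i\circ r_i$. Then $T_i$ is $1/3$-Lipschitz in the maximum norm, and the solution satisfies $y_i^*=\max\{T_i(y^*),0\}$. Put $e_k=\|y^k-y^*\|_\infty$.

If $i\notin I_{k+1}$, then $T_i(y^k)<0$, so $|y_i^{k+1}-y_i^*|=y_i^*\le e_k/3$. If $i\in I_{k+1}$, then $T_i(y^*)\ge-e_k/3$ and $y_i^{k+1}=T_i(y^{k+1})$, so $|y_i^{k+1}-y_i^*|\le(e_k+e_{k+1})/3$. Hence $e_{k+1}\le e_k/2$. There are finitely many possible iterates, so eventually $e_k=0$. □

The clock has three unknowns $u$, zero obstacle, and the data
$$H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&15/2\end{pmatrix},\qquad b=\begin{pmatrix}2\\1\\-3\end{pmatrix}.$$
The leading minors of $H$ are $4$, $11$ and $15/2$, so $H$ is positive definite. For $F(u)=Hu-b$, direct substitution gives the following table.

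| State | Free set | $u$ | $x$ |
|---|---|---|---|
| phase 0 | $\emptyset$ | $u^{(0)}=(0,0,0)$ | $(2,1,-3)$ |
| phase 1 | $\{1,2\}$ | $u^{(1)}=(13/11,-6/11,0)$ | $(13/11,-6/11,2/11)$ |
| phase 2 | $\{1,3\}$ | $u^{(2)}=(0,0,-2/5)$ | $(0,-1,-2/5)$ |
| rest | $\{1\}$ | $(1/2,0,0)$ | $(1/2,-3/2,-1/2)$ |

Phase indices are read modulo 3. The one zero in the last column lets an arbitrarily weak signal stop the clock.

**Lemma 2.2** *Replace $b$ by $b+e$, where $e$ is sufficiently small and may vary from one iteration to the next. Then phase 0 leads to phase 1, phase 1 leads to phase 2, and rest leads to rest. Phase 2 leads to phase 0 if $\frac32e_1+e_3<0$, and to rest otherwise.*

*Proof* The nonzero entries in the last column keep their signs. In phase 2 we have $x_1=u_1=\frac32e_1+e_3$. □

## 3 A lower bound for meshes with one non-Delaunay edge

Divide the square $[-10,m-10]^2$ into unit squares, and cut each along its diagonal of slope 1. Name three nodes $1=(0,0)$, $2=(1,1)$ and $\nu=(0,1)$. For a small $\tau>0$, insert two further nodes:

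- node 3 at distance $3\tau$ from the edge $12$, on the side of $\nu$, with foot $(1/2,1/2)$;
- node 4 at distance $5\tau$ on the other side, with foot $(3/4,3/4)$.

Join each new node to the vertices of the triangle containing it. We shall fix $\tau$ independently of $m$, so these meshes are shape-regular and quasi-uniform.

Let $A$ be the stiffness matrix of the Dirichlet Laplacian for continuous piecewise linear elements. It is symmetric positive definite of order $n=(m-1)^2+2$, and it does not change when the domain is rescaled. An edge $ij$ with opposite angles $\vartheta,\vartheta'$ has $a_{ij}=-\frac12(\cot\vartheta+\cot\vartheta')$. This is positive exactly when $\vartheta+\vartheta'>\pi$, and such an edge is called *non-Delaunay*. Away from $[0,1]^2$, $A$ is the five-point matrix. We call distinct nodes *adjacent* if $a_{ij}\ne0$, and we put $C=\{1,2,3\}$.

**Lemma 3.1** *For small $\tau$, the edge $12$ is the only non-Delaunay edge. The entries $a_{1\nu}=a_{2\nu}$ and $a_{3\nu}$ are negative and stay bounded as $\tau\to0$. Moreover,*
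$$A_{CC}=\frac{\sqrt2}{480\tau}B+O(1),\qquad B=\begin{pmatrix}23&29&-40\\29&47&-40\\-40&-40&80\end{pmatrix}. \tag{3.1}$$

*Proof* Both angles opposite $12$ tend to $\pi$. The angles opposite an edge ending at 3 or 4 are proper parts of angles of the original triangles, so they are acute. A side of $[0,1]^2$ faces the angle $\pi/4$ on the outside. On the inside it faces an angle whose limit is less than $3\pi/4$, because the limiting triangle is nondegenerate and has another angle equal to $\pi/4$. This gives all the signs, and symmetry gives $a_{1\nu}=a_{2\nu}$.

Only the triangles $123$ and $124$ degenerate. With $y_4=0$, their Dirichlet energy is
$$\frac{\sqrt2}{6\tau}\Big(y_3-\frac{y_1+y_2}2\Big)^2+\frac{\sqrt2}{10\tau}\Big(\frac{y_1+3y_2}4\Big)^2+O(\tau)(y_1-y_2)^2,$$
which yields (3.1). □

We next describe the circuit to be placed on the mesh. A counter with $q$ cells has bits $s_i,d_i$ $(1\le i\le q)$, all initially zero, and the simultaneous update
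$$s_i\leftarrow s_i\oplus d_{i-1},\qquad d_i\leftarrow s_i\wedge d_{i-1},\qquad d_0\equiv1. \tag{3.2}$$
Every second occurrence of $d_{i-1}=1$ produces one occurrence of $d_i=1$. Thus $d_q=1$ eventually occurs, but not before $2^q$ updates.

Store each bit together with its negation. Then (3.2) can be computed by constants, copy nodes, and two-input AND and OR gates. By inserting copy nodes we arrange that each node meets at most three wires, and that every path from a stored bit to the next stored bit has the same length $Q_0$. The nodes then lie in layers indexed modulo $Q_0$, with the stored bits in layer 0. Each cell has bounded size and is joined to the next by two wires, which start at the stored bits $d_i$ and $\neg d_i$.

Draw each cell in a square tile, allowing wires to cross in pairs, and arrange the tiles in a snake that fills a square. Finitely many tile drawings suffice, so every wire has fewer than $r$ crossings, for a constant $r$. Now make three modifications.

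1. Subdivide each wire into $6r$ *pieces* by copy nodes, and number its nodes $0,\dots,6r$. All nodes, old and new, are called *latches*. They lie in $Q=6rQ_0$ cyclically ordered layers.
2. At each crossing, call one wire the first and the other the second. Place the $p$th crossing of a wire on its piece $(6p,6p+1)$ if the wire is the first there, and on $(6p+1,6p+2)$ if it is the second.
3. In the last cell, delete the outgoing wire of $d_q$, and cut that of $\neg d_q$ after two pieces. Its end, in layer 2, is the *stop latch*, denoted by $*$.

We adopt the convention that a latch in a layer divisible by 3 negates its inputs before applying its operation. Each complete wire then contains $2r$ negations, so a passage through all $Q$ layers still performs (3.2).

Load the initial counter state into layer 0 and evaluate the layers $1,\dots,Q-1$ in turn. The resulting values in the layers divisible by 3 are their *initial values*. A latch in such a layer is *marked* if its initial value is 0.

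**Lemma 3.2** *There is $c>0$ such that, for all large $m$, a counter with $q\ge cn$ cells can be placed on the mesh as follows. The unknowns are partitioned into $C$, the set $L$ of latches, the tails, and two sets $W$ and $Z$.*

*(a) No latch is adjacent to another latch or to $C$. Pieces are grid paths, and their interior nodes are called wire nodes. Each connected component of the wire nodes comes from one uncrossed piece or from two crossing pieces. The latches adjacent to it are exactly the ends of these pieces.*

*(b) Each node $j$ that is a marked latch, or is 1 or 2, has a tail of two nodes $t_j,t_j'$ with five-point rows. Outside $Z$, the node $t_j$ is adjacent exactly to $j$ and $t'_j$, and $t_j'$ only to $t_j$.*

*(c) $W$ is connected and contains the wire nodes and $\nu$. The node $\nu$ is not a wire node, and it is the only node of $W$ adjacent to $C$.*

*Proof* Each of the finitely many subdivided tile drawings can be drawn with grid paths on a grid of bounded size. Magnify by a constant factor, so that latches and crossings are far apart and paths leave them along straight segments. A constant multiple of $m^2$ such tiles fit in the domain away from $[0,1]^2$. This gives (a).

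A latch meets at most three pieces, so a tail can be placed in a remaining direction. For nodes 1 and 2 use the tails $(0,-1),(0,-2)$ and $(2,1),(3,1)$. Let $Z$ consist of the nodes adjacent to $C$ or to a tail, other than $\nu$, the latches, the tails and $C$ itself. In particular, $4\in Z$. Let $W$ be the rest. The nodes outside $W$ form small, widely separated clusters that contain no wire node and enclose no other node. This gives (b) and (c). □

The nodes of $Z$ will stay pinned. The set $E$, consisting of $W$ and the tails, will stay free after two iterations. On $E$ put $\Psi_i(y_i)=\gamma_iy_i$, with $\gamma_i=1$ on wire nodes and tails, and $\gamma_i=1/\varepsilon\ge1$ elsewhere. Write $\Gamma=\operatorname{diag}(\gamma_i)$. Eliminating $E$ leaves the unknowns $K=C\cup L$ and the matrix
$$\hat A=A_{KK}-A_{KE}(A_{EE}+\Gamma_{EE})^{-1}A_{EK}.$$

**Lemma 3.3** *There is a fixed $\tau>0$ with the following property. For each placement in Lemma 3.2, one can choose $\varepsilon$ and functions $\Psi_j(y_j)=\gamma_jy_j-f_j$ with $\gamma_j\ge0$ $(j\in K)$ so that the algorithm for $\hat A$, with zero obstacle and initial set*
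$$\{j\in K: f_j\ge0\text{ and }j\text{ has no tail}\}, \tag{3.3}$$
*stops, but only after more than $2^q$ iterations.*

*Proof* **The clock block.** Since $\|(A_{EE}+\Gamma_{EE})^{-1}\|_2\le1$, formula (3.1) also holds for $\hat A_{CC}$, uniformly in $m$ and $\varepsilon$. For small $\tau$ there is a unique positive diagonal matrix $S$ such that $S\hat A_{CC}S$ has the same off-diagonal entries as $H$. For example, $S_{11}^2=5|\hat a_{23}|/(\hat a_{12}|\hat a_{13}|)$. As $\tau\to0$, we have $S_{11}/S_{22}\to1$, and the diagonal of $S\hat A_{CC}S$ tends to
$$(115/29,\ 235/29,\ 29/4)<(4,\ 9,\ 15/2).$$
Fix $\tau$ so small that Lemma 3.1 applies, this diagonal is below that of $H$, and $S_{11}/S_{22}>1/2$. Then there are $\gamma_1,\gamma_2,\gamma_3\ge0$ with $S(\hat A_{CC}+\Gamma_{CC})S=H$.

Put $y_C=Su$, $g=-SA_{C\nu}>0$ and $\sigma_k=g^Tu^{(k)}$. The table in Section 2 gives
$$\sigma_2<\sigma_0=0<\sigma_1. \tag{3.4}$$

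**The couplings.** The matrix $A_{WW}+\Gamma_{WW}$ is an irreducible $M$-matrix, so its inverse $R$ is entrywise positive. For distinct latches $j,l$ put
$$\alpha_j=-A_{jW}R_{W\nu}>0,\qquad \beta_{jl}=A_{jW}RA_{Wl}>0.$$
Tails affect only the diagonal of $\hat A$. Hence $\hat a_{jl}=-\beta_{jl}$ and $S\hat A_{Cj}=-\alpha_jg$.

As $\varepsilon\to0$, $R$ tends to the inverse of the block of wire nodes, extended by zero. Thus $\alpha_j\to0$. Also, $\beta_{jl}$ has a positive limit if $j$ and $l$ are adjacent to a common component of wire nodes, and it tends to zero otherwise.

Let $\ell(j)$ be the layer of $j$. We shall choose strengths $\omega_j>0$, thresholds $\theta_0,\theta_j$, and finally a small $\eta>0$. Define the remaining $\gamma_j$ and all $f_j$ so that the equations, with the clock rows multiplied by $S$, are given by
$$F_C=Hu-b-g\Big(\sum_{l\in L}\alpha_ly_l-\eta\theta_0\Big), \tag{3.5}$$
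$$F_j=\frac{\alpha_j}{\eta\omega_j}y_j-r_j,\qquad r_j=\alpha_j\big(g^Tu-\sigma_{\ell(j)-1}\big)+\sum_{l\in L\setminus\{j\}}\beta_{jl}y_l-\eta\theta_j\qquad(j\in L). \tag{3.6}$$
For small $\eta$ this gives $\gamma_j\ge0$.

**One iteration.** Fix a free set, and let $p_j\in\{0,1\}$ indicate whether latch $j$ is free. In the unknowns $u$ and $y_j/\eta$, system (2.1) has a nonsingular block triangular limit as $\eta\to0$. Hence $y_L=O(\eta)$, and Lemma 2.2 applies for every free set. If the clock is in phase $k$, then
$$r_j=\alpha_j(\sigma_k-\sigma_{\ell(j)-1})+O(\eta),\qquad \frac{y_j}{\eta}=p_j\omega_j(\sigma_k-\sigma_{\ell(j)-1})+O(\eta). \tag{3.7}$$

Say that $j$ is *written* when $k\equiv\ell(j)-1$, *read* when $k\equiv\ell(j)$, and *idle* when $k\equiv\ell(j)+1 \pmod 3$. When $j$ is read, (3.4) and (3.7) determine the sign of its field. Consequently, an idle latch is pinned if $\ell(j)\equiv2$ and free otherwise. We check this for time 0 below.

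Let $J$ be the free set of the clock in phase $k$, and put $\kappa_k=g_J^TH_{JJ}^{-1}g_J$, with $\kappa_0=0$. By (3.5),
$$g^Tu=\sigma_k+\kappa_k\Big(\sum_l\alpha_ly_l-\eta\theta_0\Big).$$
A written latch therefore has the field
$$\frac{r_j}\eta=(\sigma_k-\sigma_{k-1})\sum_{l\text{ read}}w_{jl}p_l+c_j-\theta_j+O(\eta),\qquad w_{jl}=(\beta_{jl}+\kappa_k\alpha_j\alpha_l)\omega_l. \tag{3.8}$$
The constant $c_j$ collects the contributions of $\theta_0$ and the idle latches. By (3.4), the factor $\sigma_k-\sigma_{k-1}$ is negative exactly when $\ell(j)\equiv0$. This matches our convention on negations.

**The parameters.** We arrange the following property for every latch $j$ that has an input.

(D) In (3.8), each input of $j$ has greater weight than all the read non-inputs together, the stop latch being left out.

Consider first the limit $\varepsilon\to0$, in which $\kappa_k$ stays bounded. Read non-inputs then have positive weight only at crossings. Let $i\to i'$ be the first piece at a crossing and $j\to j'$ the second. The layers of $i,i',j,j'$ are congruent to $0,1,1,2$. The unwanted influences are those of $i$ on $j$, of $i'$ on $j'$, and of $j'$ on $i$.

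At every crossing give $i,i',j'$ the strength $\mu$. Give all other latches except $*$ the strength 1. The true inputs of $j$, $j'$ and $i$ have strength 1, by the spacing of crossings along a wire. Hence (D) holds in the limit if $\mu$ is small. Fix such a $\mu$, and then fix $\varepsilon$ so small that (D) holds.

Next choose $\omega_*$ with $\alpha_*\omega_*>\sum_{l\ne*}\alpha_l\omega_l$. In phase 2,
$$\sum_l\alpha_l\frac{y_l}{\eta}=(\sigma_2-\sigma_1)\sum_{l\text{ read}}\alpha_l\omega_lp_l+\text{constant}+O(\eta),$$
and the stop latch is among those read. Since $g>0$ and $\sigma_2<\sigma_1$, Lemma 2.2 lets us choose $\theta_0$ so that, for small $\eta$, the clock continues if $p_*=1$ and comes to rest if $p_*=0$.

As long as $p_*=1$ whenever the stop latch is read, its contribution to (3.8) is a constant. By (D), the rest of the weighted sum strictly separates the cases in which the required copy, AND or OR is true from those in which it is false. If the factor in front of the sum is negative, apply this to the bits $1-p_l$. Choose $\theta_j$ so that (3.8), without its error term, is positive in the true cases and negative in the false ones. For a constant latch take $|\theta_j|$ large, with the appropriate sign. Finally, take $\eta$ small enough for all these finitely many strict inequalities.

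**The run.** In the set (3.3) the clock is in phase 0, because nodes 1 and 2 have tails and $f_3<0$. For a latch, $f_j=-\alpha_j\sigma_{\ell(j)-1}-\eta\theta_j$. Thus the idle latches, with $\ell(j)\equiv2$, are pinned. The read latches, with $\ell(j)\equiv0$, are free unless marked, so they hold their initial values. The states of the written latches affect only the error terms.

By induction, each iteration advances the circuit by one layer while the clock runs. At a time $k$ divisible by 3, layer 0 holds the counter state after $\lceil k/Q\rceil$ updates. At time $k+2$ the stop latch holds the corresponding bit $\neg d_q$. The clock therefore comes to rest, but only after more than $2^q$ iterations. The algorithm cannot stop earlier, since in each phase some clock index with $x_i\ne0$ changes its state.

The clock then stays at rest. After eliminating $u_1$, the iteration on $L$ is Algorithm 2.1 for a matrix with diagonal entries of order $1/\eta$ and bounded off-diagonal entries. For small $\eta$ it stops by Lemma 2.1. □

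**Theorem 3.1** *There are constants $\tau,c>0$ such that, for all sufficiently large $m$, the mesh above has exactly one non-Delaunay edge and its stiffness matrix has the following property. There are $\gamma_i\ge0$ and $f_i\in R$, depending on $m$, for which Algorithm 2.1 with $\phi=0$ and $\Psi_i(y_i)=\gamma_iy_i-f_i$ stops, but only after more than $2^{cn}$ iterations. For another choice of $f$, it never stops.*

*Proof* Use the data already chosen on $K\cup E$. Take constants $1\ll\Lambda\ll\Lambda'\ll\Lambda''$, and put $\Psi_i=\Lambda''$ on $Z$. Let the obstacle be $0$ on $K\cup Z$, $-\Lambda$ at each $t_j$, and $-\Lambda'$ on $W$ and at each $t_j'$. For large $\Lambda''$, the set $Z$ stays pinned throughout.

At time 0, every node of $K$ has a neighbor in $W$, so $F_j(\phi)>0$ on $K$. On the tails,
$$F_{t_j}(\phi)=\Lambda'-5\Lambda>0,\qquad F_{t_j'}(\phi)=\Lambda-5\Lambda'<0.$$
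On $W$ we have $F_i(\phi)<0$, because $A_{WW}+\Gamma_{WW}$ has positive row sums. Hence $I_1$ consists of $W$ and the nodes $t'_j$.

At time 1 we get $y_W=0$ and $y_{t_j'}=-\Lambda/5$, so these nodes stay free. Also $F_{t_j}=-5\Lambda+\Lambda/5<0$. For $j\in K$, the value $x_j$ is $f_j-\Lambda<0$ if $j$ has a tail, and $f_j$ otherwise. Thus $I_2$ is the union of $E$ and the set (3.3).

When $E$ is free and $Z$ is pinned, $y_E$ takes one of finitely many values, which do not depend on $\Lambda,\Lambda',\Lambda''$. For large $\Lambda$, the set $E$ therefore stays free. From time 2 on, the run is that of Lemma 3.3, with $q\ge cn$. A translation makes the obstacle zero and changes only $f$.

For the last assertion, take $\theta_0$ so large that phase 2 leads to phase 0 for every state of the latches. Then choose $\eta$ small enough for both constructions. □

**Remark 3.1** The problem in Theorem 3.1 is the mass-lumped discretization of the obstacle problem for $-\Delta+\gamma$ with $\gamma\ge0$. Removing nodes 3 and 4 from the mesh restores the five-point $M$-matrix, and with it the linear bound of [1] for all data.

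## 4 Some extensions

We now drop symmetry and count the entries in which $A$ differs from an $M$-matrix. A change of one entry is covered by a result on nonnegative rank-one updates. Such matrices are related to the classes for which the linear problem reduces to a linear program [15].

**Theorem 4.1** *Let $A=M+vw^T$, where $M$ is an $M$-matrix and $v,w\ge0$. For every nondecreasing $\Psi$ and every $\phi$, Algorithm 2.1 stops within $(n+1)(n+2)/2+1$ iterations. In particular, this holds for every $P$-matrix that differs from an $M$-matrix in at most one entry.*

*Proof* The matrix $A$ is a $P$-matrix, since $\det A_{II}=(1+w_I^TM_{II}^{-1}v_I)\det M_{II}>0$. Take $\phi=0$ and put
$$F^\theta(y)=My+\Psi(y)+\theta v,\qquad r_i(y,\theta)=-\Psi_i(0)-\theta v_i-\sum_{j\ne i}m_{ij}y_j.$$
The field $r_i$ is nondecreasing in $y$ and nonincreasing in $\theta$. We use the comparison principle: if $y\le z$ off $I$ and $F^\theta(y)\le F^\theta(z)$ on $I$, then $y\le z$. It holds because $M_{II}$ plus a nonnegative diagonal matrix has a nonnegative inverse.

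Let $y(I,\theta)$ solve (2.1) for $F^\theta$ with free set $I$. It is nonincreasing in $\theta$. With $\theta_k=w^Ty^k$, we have
$$y^k=y(I_k,\theta_k),\qquad I_{k+1}=\{i:r_i(y^k,\theta_k)\ge0\}.$$
Since $y^k\le0$ off $I_{k+1}$ and $F^{\theta_k}(y^k)\le0$ on $I_{k+1}$, comparison gives $y(I_{k+1},\theta_k)\ge y^k$. If $\theta_{k+1}<\theta_k$, it would follow that $y^{k+1}\ge y^k$, and so $\theta_{k+1}\ge\theta_k$. Hence $\theta_k$ is nondecreasing.

Let $y^*(\theta)$ solve (1.1) for $F^\theta$, and put $S(\theta)=\{i:r_i(y^*(\theta),\theta)\ge0\}$. Then $y^*(\theta)=y(S(\theta),\theta)$, and comparison gives $y(I,\theta)\le y^*(\theta)$ for every $I$. It follows that $y^*(\theta)$ and $S(\theta)$ are nonincreasing in $\theta$, and that $I_{k+1}\subseteq S(\theta_k)$.

Split any finite initial part of the run into maximal intervals on which $S(\theta_k)$ is constant. Consider one interval, with set $S$ and last parameter $\bar\theta$. After its first iteration we have $I_k\subseteq S$, and if $I_k=S$ the algorithm stops. We claim that at most $|S|$ of these later iterations have $I_k\ne S$.

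For $\lambda\ge0$, let $z(\lambda)$ vanish off $S$ and satisfy $F_i^{\bar\theta}(z(\lambda))=-\lambda$ on $S$. By comparison, $z$ is Lipschitz and nonincreasing, and $z(0)=y^*(\bar\theta)\ge0$. For $i\in S$, the component $z_i(\lambda)$ has the sign of $r_i(z(\lambda),\bar\theta)-\lambda$, so it is eventually negative. Let $\mu_i$ be its largest zero.

Suppose $I_k\subsetneq S$, and put $\lambda_k=\max_{i\in S\setminus I_k}\mu_i$. Then $z(\lambda_k)\le0$ off $I_k$, and $F^{\theta_k}(z(\lambda_k))\le0$ on $I_k$. Hence $y^k\ge z(\lambda_k)$. Every $i\in S$ with $\mu_i\ge\lambda_k$ therefore satisfies
$$r_i(y^k,\theta_k)\ge r_i(z(\lambda_k),\bar\theta)\ge\lambda_k\ge0,$$
and belongs to $I_{k+1}$. Thus $\lambda_k$ decreases strictly through the values $\mu_i$, which proves the claim.

The sets $S$ of different intervals have different sizes. The number of iterations is therefore at most $1+\sum_{s=0}^n(s+1)$.

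Finally, raising one entry of an $M$-matrix is a nonnegative rank-one update. Lowering one entry keeps all off-diagonal entries nonpositive, and a $P$-matrix with this sign pattern is an $M$-matrix. □

To reach the order $2^n$ with two entries, all but a bounded number of unknowns must each store a bit. We use Murty's triangular matrix as a shift register and let the nonlinearity supply the feedback.

**Lemma 4.1** *Let $N\ge1$, and let $D$ be the block diagonal matrix formed by $H$ and the identity of order $N+4$. Every neighborhood of $D$ contains a matrix with leading block $H$ and the following property. For some smooth nondecreasing $\Psi$, with all but one component constant, Algorithm 2.1 with $\phi=0$ stops after at least $2^{N+1}$ iterations.*

*Proof* A de Bruijn sequence [16] provides bits $\beta^k$, zero for $k\le1$, whose windows $(\beta^{k-N},\dots,\beta^k)$ are distinct for $1\le k\le2^{N+1}$. Define
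$$\xi_0^k=\beta^k,\qquad \xi_i^k=\xi_{i-1}^k\oplus\xi_{i-1}^{k-1}\quad(1\le i\le N),\qquad V^k=1+\sum_{i=0}^N2^i\xi^k_i.$$
The map from the window to $\xi^k$ is triangular and invertible over the field with two elements. Hence the $V^k$ are distinct positive integers for $1\le k\le 2^{N+1}$.

Choose $T\in\{2^{N+1}-2,\,2^{N+1}\}$ with $T\equiv2\pmod3$. Put $\chi_k=(2\beta^{k+1}-1)/8$ for $1\le k<T$, and $\chi_T=3/8$. Both $V^k+\chi_k$ and $V^k-\chi_k$ are positive and ordered in the same way as $V^k$. There is therefore a smooth nondecreasing function $\psi$ with
$$\psi(0)=0,\qquad \psi\Big(\frac{V^k+\chi_k}2\Big)=\frac{V^k-\chi_k}2\quad(1\le k\le T).$$

The unknowns are $u\in R^3$, then $l_0,l_1,l_2$, then $d_1,\dots,d_N$, and finally $t$. Introduce the affine expressions
$$\pi_1=-\tfrac{11}6u_2,\qquad\pi_2=-\tfrac52u_3,\qquad\pi_0=1-\pi_1-\pi_2,$$
$$R_i=-1-2(l_0+l_1+l_2)-2\sum_{j=1}^id_j\quad(0\le i\le N),$$
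$$V=1+\sum_{i=0}^N2^{i-1}(1+R_i),\qquad\Theta=2t-V.$$
At $u=u^{(k)}$, the value $\pi_j$ is 1 if $j\equiv k$ and 0 otherwise. For small $\delta>0$ set
$$F_u=Hu-b-\delta^2(\Theta-\tfrac14)(1,0,0)^T,\qquad F_{l_j}=l_j+1-\pi_{j-1}-\delta\Theta,$$
$$F_{d_i}=d_i-R_{i-1},\qquad F_t=t+\psi(t)-V.$$
For $\delta=0$, each system (2.1) is block lower triangular and has a Lipschitz inverse. For small $\delta$ its solution is therefore unique and moves by $O(\delta)$. Lemma 2.2 applies, and in phase $k$ we have $u=u^{(k)}+O(\delta^2)$.

We claim that at each time $1\le k\le T$:

- the clock is in phase $k$, and $t$ is free;
- $l_j$ is free exactly when $j\equiv k$ and $\beta^k=1$;
- $d_i$ is free exactly when $\xi_{i-1}^{k-1}=1$.

At time 0 all unknowns vanish, so $R_i=-1$, $V=1$ and $\Theta=-1$. This gives the claim for $k=1$.

Assume the claim at time $k$. Up to $O(\delta)$, we have $R_0=2\beta^k-1$. Moreover, $R_i=-R_{i-1}$ if $d_i$ is free, and $R_i=R_{i-1}$ otherwise. Hence, again up to $O(\delta)$,
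$$R_i=2\xi_i^k-1,\qquad V=V^k,\qquad t=(V^k+\chi_k)/2>0,\qquad\Theta=\chi_k.$$
The field of $d_i$ is $R_{i-1}$. The field of $l_j$ is $\delta\chi_k+O(\delta^2)$ for $j\equiv k+1$, and $-1+O(\delta)$ otherwise. Since $\chi_k<1/4$ for $k<T$, the claim passes to $k+1$. Since $\chi_T>1/4$, the clock comes to rest at time $T+1$ and stays there. The run has at least $T+2\ge2^{N+1}$ iterations.

Now multiply both the unknowns and the equations by $\operatorname{diag}(1,1,1,\rho,\rho^2,\dots,\rho^{N+4})$. By choosing first $\rho$ and then $\delta$ small, we bring the matrix as close to $D$ as we wish, with leading block $H$. Once the clock is at rest, $u_2$ and $u_3$ stay pinned. The remaining principal submatrix is close to $\operatorname{diag}(4,1,\dots,1)$, so the run stops by Lemma 2.1. □

**Theorem 4.2** *For every $n\ge12$ there is a $P$-matrix of order $n$, obtained from an $M$-matrix by changing two zero entries to 1, with the following property. For some $\phi$ and some smooth nondecreasing $\Psi$, with all but one component constant, Algorithm 2.1 stops after more than $2^{n-10}$ iterations.*

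*Proof* Put $N=n-11$ and
$$G=\begin{pmatrix}115/29&-5\\-5&29/4\end{pmatrix},\qquad G^{-1}=\begin{pmatrix}29/15&4/3\\4/3&92/87\end{pmatrix},\qquad U_0=\begin{pmatrix}1&0\\3&40/29\\0&1\end{pmatrix}.$$
Then $G$ is positive definite, $G^{-1}-I$ is entrywise nonnegative, and
$$H-U_0GU_0^T=\operatorname{diag}(1/29,\,26/29,\,1/4).$$

Extend $U_0$ to a matrix $U\ge0$ with $N+7$ rows by appending copies of the positive row $\zeta(1,1)G^{-1}$. Every entry of $UGU^T$ outside its leading $3\times3$ block is positive. For small $\zeta>0$, the matrix $D-UGU^T$ is positive definite. Its leading block is diagonal, and all its other off-diagonal entries are strictly negative. Hence, if the matrix $A_0$ from Lemma 4.1 is close enough to $D$, then $M=A_0-UGU^T$ is an $M$-matrix.

Add unknowns $s,z\in R^2$ with zero source terms. In the order $(y,s,z)$, let
$$A=\begin{pmatrix}M&0&-U\\-U^T&I&I-G^{-1}\\0&I&I\end{pmatrix}.$$
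Its only positive off-diagonal entries are the two ones in block $(3,2)$. Replacing them by zeros gives a matrix that is block triangular in the order $(z,y,s)$, with diagonal blocks $I,M,I$. That matrix is an $M$-matrix.

To see that $A$ is a $P$-matrix, consider a principal submatrix. If it contains $s_j$ but not $z_j$, the column of $s_j$ is a unit vector. If it contains $z_j$ but not $s_j$, the row of $z_j$ is a unit vector. Such indices can be deleted without changing the determinant. Eliminating the remaining $s_j$ then leaves a principal submatrix of
$$\begin{pmatrix}M&-U\\U^T&G^{-1}\end{pmatrix}.$$
For $A_0$ close to $D$, this matrix has a positive definite symmetric part, so its principal minors are positive.

Take the obstacle $0$ for $y$, $-\Lambda$ for $z$ and $-\Lambda'$ for $s$, where $1\ll\Lambda\ll\Lambda'$. At time 0 we have $F_y>0$, because every row of $U$ is nonzero, while $F_s<0$ and $F_z<0$. So $I_1$ consists of the four new indices.

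Whenever these four are free, $s=-z$ and $z=-GU^Ty$, which gives $F_y=A_0y+\Psi(y)$. The finitely many possible values of $s$ and $z$ do not depend on $\Lambda,\Lambda'$, so these unknowns stay free when $\Lambda$ is large. From time 1 on, the run is that of Lemma 4.1, and $2^{N+1}=2^{n-10}$. □

## 5 Final remark

The linear bound of [1] has no polynomial extension to meshes with a bounded number of non-Delaunay edges. With one such edge, the longest terminating runs already have length $2^{\Theta(n)}$. Among $P$-matrices, a polynomial bound survives a change of one entry of an $M$-matrix, while a change of two entries allows terminating runs of the largest possible order, $2^n$.

These are worst-case results in exact arithmetic, and they do not conflict with the experiments in [1]. In Theorem 3.1, two triangles are thin, although their shape is fixed, and the data vary over many orders of magnitude. In Theorem 4.2, the nonlinear component interpolates exponentially many values. We have not determined whether Theorem 3.1 holds without a reaction term, or whether the quadratic bound of Theorem 4.1 is attained.
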